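\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Cost of Lifting the Recession Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Zhi require a cone lift of a non-compact convex set to lift its recession cone as well. We determine what this requirement costs. For sets containing no lines it costs nothing over the standard cones of conic optimization, but there is a spectrahedral cone for which no number of copies suffices. For sets containing lines, a semidefinite lift of size $m$ may have to be replaced by one of size $1+\lfloor\sqrt{2m^2-2m-3}\rfloor$, and never by a larger one. For a cylinder over the spectraplex, the cost is one or zero according to whether a certain nonsingular bilinear map exists. The method also gives the exact semidefinite ranks of a family of compact convex sets. These ranks depend on the Hurwitz--Radon numbers.
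\end{abstract}
\maketitle

\section{Introduction}

To optimize over a convex set $C$ with a conic solver, one writes $C=\pi(K\cap L)$, where $K$ is a cone, $L$ is an affine space and $\pi$ is a linear map. Yannakakis \cite{Yan} related such lifts to nonnegative factorizations when $C$ is a polytope and $K$ is an orthant. Gouveia, Parrilo and Thomas \cite{GPT} did the same for convex bodies and arbitrary cones. Wang and Zhi \cite{WZ} treated non-compact sets, for which they added the condition
\[
0^+C=\pi(K\cap 0^+L)
\]
on recession cones. We call a lift with this property \emph{strong}. In a strong lift, every ray certifying that a linear objective is unbounded on $C$ comes from a ray of the lifted problem.

The condition holds automatically for polyhedral cones \cite[Lemma 4.4]{WZ}, and it fails for a particular semidefinite lift of a half-line \cite[Example 3.9]{WZ}. However, the half-line has a smaller lift which is strong. This leads to a question which, as far as we know, has not been considered. \emph{If a closed convex set has a $K$-lift, does it have a strong $K$-lift, and if not, how much larger must the cone be?}

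We write $\rk(C)$ for the psd rank of $C$, that is, the least $m$ such that $C$ has a lift over the cone $\Sy^m_+$ of positive semidefinite matrices. We write $\rk^+(C)$ for the least size of a strong lift.

{\bf Our contribution:} The answer depends on whether $C$ contains lines.
\begin{itemize}
\item When $C$ contains no lines, a lift can be made strong over the same cone $K$ if $K$ is a product of polyhedral, second-order, semidefinite and three-dimensional cones (Theorem \ref{free}). This fails for general cones: there are a spectrahedral cone $K\subset\R^8$ and a set with a $K$-lift which has no strong $K^N$-lift for any $N$ (Theorem \ref{infinite}).
\item When $C$ contains lines, we give a formula for $\rk^+(C)$ and a factorization theorem for $\rk(C)$. For every $m\ge3$, the largest value of $\rk^+(C)$ among sets with $\rk(C)\le m$ is exactly
\[
1+\bigl\lfloor\sqrt{2m^2-2m-3}\bigr\rfloor=\sqrt2\,m+O(1)
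\]
(Theorem \ref{worst}).
\item Let $\Delta_r=\{X\in\Sy^r_+\mid\tr X=1\}$. Deciding whether the two ranks of $\Delta_r\times\R^s$ differ is equivalent to the existence problem for nonsingular bilinear maps (Theorem \ref{hopf}). For instance, if $r\ge2$ and $s=(r^2+3r-2)/2$, they differ exactly for $r=2,4,8$.
\item If the lines are replaced by a paraboloid, sums of squares formulas take the place of nonsingular maps (Theorem \ref{hurwitz}). As a consequence, for $r\ge3$ the compact set
\[
\{(X,y)\in\Sy^r_+\times\R^{k^2}\mid \|y\|^2\le \tr X\,(1-\tr X)\}
\]
has psd rank $r+2k-1$ if $r$ is at most the Hurwitz--Radon number of $k$, and $r+2k$ otherwise.
\end{itemize}

The closest earlier work on the last two items concerns the Euclidean ball in $\R^n$. Kummer \cite{Kum} used the theory of quadratic forms to bound the size of its descriptions without projection. Li and Shu \cite{LS} proved by a dimension count that its psd rank is $\lceil2\sqrt{n-1}\rceil$, and suggested looking for obstructions finer than dimension. In our examples, dimension counts and chains of faces \cite{FGPST} leave two possible values, and the problems of Hopf and Hurwitz decide between them. We know of no earlier computation of a psd rank in which these problems occur.

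Section \ref{prelim} fixes notation and recalls known results. Section \ref{general} compares lifts with strong lifts for general closed convex sets. Section \ref{special} specializes to products in which one factor is a polyhedron or a spectraplex.

\section{Preliminary}\label{prelim}

Let $\Sy^m$ be the space of real symmetric $m\times m$ matrices and let $t_m=\binom{m+1}2$ be its dimension. Matrices carry the trace inner product and the Frobenius norm. The linear part of an affine map $g$ is denoted by $\bar g$.

A cone $K$ used for a lift is always closed, convex and pointed. Its dual $K^*$ is taken inside $\spn K$, so $K^*$ is a cone of the same kind and $K^{**}=K$. The cone $K$ is \emph{nice} if $K^*+G^\perp$ is closed for every face $G$ of $K$. Polyhedral, second-order and semidefinite cones are nice \cite{Pat}.

A bilinear map $\beta:\R^r\times\R^d\to\R^k$ is said to have size $[r,d,k]$. It is \emph{nonsingular} if $\beta(v,\xi)\ne0$ whenever $v\neq0$ and $\xi\ne0$. It is \emph{normed}, or a sums of squares formula, if $\|\beta(v,\xi)\|=\|v\|\,\|\xi\|$. Finding the possible sizes of these two kinds of maps are the classical problems of Hopf and Hurwitz, see \cite{Sha}. If $k$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its \emph{Hurwitz--Radon number} is $\rho(k)=8a+2^b$.

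\begin{theorem}[Hurwitz, Radon, Adams; see \cite{Ada,ALP,Sha}]\label{adams}
A normed map of size $[r,k,k]$ exists if and only if a nonsingular one exists, and this happens if and only if $r\le\rho(k)$.
\end{theorem}

\begin{theorem}[Conic duality, \cite{BN}]\label{duality}
Let $L\subset\spn K$ be an affine space meeting $\ri K$. If an affine function $g$ has minimum $0$ on $K\cap L$, then there is $b\in K^*$ with $g(z)=\ip zb$ for all $z\in L$.
\end{theorem}

\begin{theorem}[\cite{Sch,Wat}]\label{aut}
Every linear bijection of $\Sy^r$ which maps $\Sy^r_+$ onto itself has the form $X\mapsto TXT^T$.
\end{theorem}

\begin{theorem}[{\cite[Chapters 6 and 7]{vdD}}]\label{choice}
A semialgebraic subset of $\R^s\times\R^N$ which projects onto $\R^s$ contains the graph of a semialgebraic map $\R^s\to\R^N$. Such a map is differentiable on a dense open set.
\end{theorem}

\begin{define}
A \emph{$K$-lift} of a closed convex set $C$ is a pair $(L,\pi)$, consisting of an affine space $L\subset\spn K$ and an affine map $\pi$ on $\spn K$, such that $C=\pi(K\cap L)$. It is \emph{proper} if $L$ meets $\ri K$. It is \emph{strong} if $0^+C=\bar\pi(K\cap0^+L)$.
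\end{define}

The inclusion $0^+C\supseteq\bar\pi(K\cap0^+L)$ holds for every lift. Allowing $\pi$ to be affine only unifies two cases of \cite{WZ}. If $0\notin L$, then $\pi$ agrees on $L$ with a linear map. If $0\in L$, then $C$ is a translated cone, for which \cite{WZ} allows a translation. As in \cite{GPT,WZ}, a lift has no free variables.

Throughout, $C$ is non-empty and is not an affine space. After an affine isomorphism we then have
\[
C=C_0\times\R^s,
\]
where $C_0\subset\R^n$ is full dimensional and contains no lines, and $n\ge1$. The symbol $C_0$ always denotes a closed convex set of this kind. Let $D(C)$ be the set of non-constant affine functions which attain the minimum $0$ on $C$. The inequalities $f\ge0$, $f\in D(C)$, define $C$ \cite[Theorem 18.8]{Roc}.

\begin{define}
A \emph{$K$-factorization} of (the slack operator of) $C$ is a pair of maps $A:C\to K$ and $B:D(C)\to K^*$ with $f(x)=\ip{A(x)}{B(f)}$. It is \emph{strong} if there is also a map $A_\infty:0^+C\to K$ with $\bar f(u)=\ip{A_\infty(u)}{B(f)}$.
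\end{define}

The next lemma restates \cite[Theorem 1]{GPT} and \cite[Theorems 3.8 and 3.13]{WZ} in the form we need.

\begin{lemma}\label{basic}
\begin{enumerate}
\item Every $K$-lift restricts to a proper $G$-lift for some face $G$ of $K$. The restriction of a strong lift is strong.
\item For a proper $K$-lift $(L,\pi)$ of $C$ there is $B:D(C)\to K^*$ with $f(\pi(z))=\ip z{B(f)}$ for all $z\in L$. Hence any choice of preimages $A(x)\in K\cap L$ gives a $K$-factorization.
\item A $K$-factorization $(A,B)$ of $C_0$ gives a $K$-lift $(L_B,\pi_B)$ of $C_0$ with $A(x)\in L_B$ and $\pi_B(A(x))=x$. If the factorization is strong, so is the lift.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $G$ be the smallest face containing $K\cap L$ and replace $L$ by $L\cap\spn G$. This space meets $\ri G$. If $z\in K\cap L$ and $u\in K\cap0^+L$, then $z+u\in G$, and so $u\in G$.

(2) Apply Theorem \ref{duality} to $f\circ\pi$.

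(3) Let $L_B$ be the set of $z$ for which some $x\in\R^n$ satisfies $\ip z{B(f)}=f(x)$ for all $f$. Since $C_0$ contains no lines, $x$ is unique, and $\pi_B(z)=x$ is an affine map. If $z\in K$, then $f(x)\ge0$ for all $f$, so $x\in C_0$. The points $A(x)$ show that the image is all of $C_0$. For a strong factorization, $A_\infty(u)$ lies in $0^+L_B$ and is mapped to $u$ by $\bar\pi_B$.
\end{proof}

Faces of $\Sy^m_+$ are smaller semidefinite cones. Hence a semidefinite lift can be made proper without increasing its size, and $\rk(C_0)$ is the least $q$ for which $C_0$ has an $\Sy^q_+$-factorization.

\section{Strong lifts of non-compact convex sets}\label{general}

We use the following set as a running example.

\begin{example}\label{strip}
The strip $C=[0,1]\times\R$ is the image of
\[
\left\{\begin{pmatrix}x&0&a\\0&1-x&b\\a&b&c\end{pmatrix}\succeq0\right\}
\]
under the map to $(x,a+b)$. A preimage of $(x,y)$ is given by $a=xy$, $b=(1-x)y$, $c=y^2$. The only recession direction of this spectrahedron increases $c$, and it is mapped to $0$. So the lift is not strong.
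\end{example}

\subsection{$C$ contains no lines}

\begin{define}
A cone $T$ \emph{factors through} a cone $K$ if there are maps $\alpha:T\to K$ and $\alpha':T^*\to K^*$ with $\ip{\alpha(u)}{\alpha'(w)}=\ip uw$. We call $K$ \emph{hereditary} if every face of $K$ factors through $K$ and every face of $K^*$ factors through $K^*$.
\end{define}

Clearly $T$ factors through $K$ if and only if $T^*$ factors through $K^*$. In that case, composing with $\alpha$ and $\alpha'$ turns a (strong) $T$-factorization into a (strong) $K$-factorization.

\begin{lemma}\label{hered}
A cone $K$ is hereditary if $K$ and $K^*$ are both nice, or if $\dim K\le3$. Products of hereditary cones are hereditary.
\end{lemma}

\begin{proof}
A cone $T\subset K$ factors through $K$ as soon as every functional in $T^*$ extends to one in $K^*$. For a face of a nice cone, this is what niceness says. By Theorem \ref{duality} it also holds for a section of $K$ by a linear space meeting $\ri K$. If $\dim K\le 3$, a non-zero proper face of $K$ has dimension $i\le2$. It is isomorphic to $\R^i_+$, and so is such a section of dimension $i$. The same arguments apply to $K^*$. Finally, the faces of a product are the products of faces.
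\end{proof}

In particular, the lemma covers all products of polyhedral, second-order, semidefinite, exponential and three-dimensional power cones.

\begin{theorem}\label{free}
Let $K$ be hereditary and let $C$ be a closed convex set containing no lines. If $C$ has a $K$-lift, then it has a strong $K$-lift. In particular, $\rk^+(C)=\rk(C)$.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, $C$ has a $G$-factorization for a face $G$ of $K$, and hence a $K$-factorization $(A,B)$. Let $F$ be the smallest face of $K^*$ containing all $B(f)$. Some convex combination $b=\sum_i\lambda_iB(f_i)$ lies in $\ri F$, so the sets $\{z\in F^*\mid\ip zb\le c\}$ are compact. Let $P$ be the orthogonal projection onto $\spn F$. Then $(PA,B)$ is an $F^*$-factorization.

Fix $x\in C$. For $u\in0^+C$ and $t\ge1$ put $z_t=PA(x+tu)/t\in F^*$. Then
\[
\ip{z_t}{B(f)}=\bar f(u)+f(x)/t\qquad\text{for all }f\in D(C).
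\]
Thus $\ip{z_t}b$ is bounded, and $z_t$ has a limit point $A_\infty(u)\in F^*$ as $t\to\infty$. This makes $(PA,B)$ a strong $F^*$-factorization. Since $F^*$ factors through $K$, there is a strong $K$-factorization, and Lemma \ref{basic}(3) applies.
\end{proof}

For $K=\Sy^m_+$, the compactness step is the normalization used to prove that the psd rank of matrices is lower semicontinuous \cite{FGPRT}. The next theorem shows that some hypothesis on $K$ is needed, even if we may use many copies of $K$. Its pigeonhole argument follows an idea of Fawzi \cite{Faw}, Averkov \cite{Ave} and Saunderson \cite{Sau}.

\begin{theorem}\label{infinite}
Let $C=\{X\in\Sy^3\mid X\succ0,\ \tr X^{-1}\le1\}$. There is a spectrahedral cone $K\subset\R^8$ such that $C$ has a proper $K$-lift, but no strong $K^N$-lift for any $N$.
\end{theorem}

\begin{proof}
Let $\omega=\sum_{i=1}^3e_i\otimes e_i$. By Schur complements, $X\in C$ if and only if $X\otimes I_3\succeq\omega\omega^T$. So $C$ is closed and $0^+C=\Sy^3_+$. Put
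\[
K=\{(t,X,y)\mid t,y\ge0,\ X\otimes I_3\succeq t\,\omega\omega^T,\ ty\ge\|X\|^2\}.
\]
This is a spectrahedral cone, and its slice $t=1$ is a proper lift of $C$. With $\phi(X)=(1,X,\|X\|^2)$ and $e=(0,0,1)$, the points of $K$ are the vectors $t\phi(X)+\gamma e$ with $t,\gamma\ge0$ and $X\in C$. The functions $\tr X^{-1}$ and $\|X\|^2$ are strictly convex. Hence
\begin{equation}\label{interior}
t\phi(X)+t'\phi(X')\in\operatorname{int}K\qquad\text{if }t,t'>0\text{ and }X\ne X'\text{ lie in }C.
\end{equation}

Suppose that $(L,\pi)$ is a strong $K^N$-lift. For $a\in\mathbb N$ let $v_a=(1,a,a^2)^T$, and choose $z(a)\in K^N\cap0^+L$ with $\bar\pi(z(a))=v_av_a^T$. Write its components as
\[
z_i(a)=t_i(a)\,\phi(X_i(a))+\gamma_i(a)\,e .
\]
Pass to an infinite subset of $\mathbb N$ on which each $t_i$ and each $\gamma_i$ is either always zero or always positive, and each $X_i$ is either constant or injective. Take distinct $a,b,c$ in this subset.

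If $t_i>0$ and $X_i$ is injective, then $z_i(a)+z_i(b)$ is interior to $K$ by (\ref{interior}). Otherwise $z_i(a)$ and $z_i(c)$ are combinations, with positive coefficients, of the same set of vectors of $K$. In both cases $\lambda(z_i(a)+z_i(b))-z_i(c)\in K$ for large $\lambda$. Applying $\bar\pi$ gives
\[
\lambda(v_av_a^T+v_bv_b^T)-v_cv_c^T\succeq0 .
\]
This is impossible, because $v_a,v_b,v_c$ are linearly independent.
\end{proof}

\subsection{$C$ contains lines}

We now take $C=C_0\times\R^s$ with $s\ge1$ and consider semidefinite lifts. We write $\pi=(\pi_1,\pi_2)$ according to the two factors. Given $m=q+k$, a matrix $Z\in\Sy^m$ is written as
\begin{equation}\label{blocks}
Z=\begin{pmatrix}X&Y^T\\Y&V\end{pmatrix},\qquad X\in\Sy^q,\quad Y\in\R^{k\times q},\quad V\in\Sy^k .
\end{equation}

\begin{lemma}\label{normal}
Let $(L,\pi)$ be a proper $\Sy^m_+$-lift of $C_0\times\R^s$. After an orthogonal change of basis, there are a splitting $m=q+k$ and a map $B:D(C_0)\to\Sy^q_+$ with the following properties.
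\begin{enumerate}
\item For all $Z\in L$ we have $f(\pi_1(Z))=\ip X{B(f)}$, and some finite sum of the matrices $B(f)$ is positive definite.
\item If $Z\in\Sy^m_+\cap0^+L$ and $\bar\pi_1(Z)=0$, then $X=0$ and $Y=0$.
\item There is a non-zero $V_0\in\Sy^k_+$ with $0\oplus V_0\in0^+L$ and $\bar\pi(0\oplus V_0)=0$.
\end{enumerate}
In particular, $q\ge\rk(C_0)$ and $k\ge1$.
\end{lemma}

\begin{proof}
Take $B$ from Lemma \ref{basic}(2), and choose the basis so that the ranges of the matrices $B(f)$ together span $\R^q\times\{0\}$. This gives (1), and hence an $\Sy^q_+$-factorization of $C_0$. In (2) we have $\ip X{B(f)}=0$ for all $f$. So $X=0$, and then $Y=0$.

For (3), fix $x\in C_0$ and $0\ne e\in\R^s$. Choose $Z_i^\pm\in\Sy^m_+\cap L$ with $\pi(Z_i^\pm)=(x,\pm ie)$ for $i\in\mathbb N$. Their norms tend to infinity. Limit points $Z^\pm$ of $Z^\pm_i/\|Z_i^\pm\|$ are non-zero, lie in $\Sy^m_+\cap0^+L$, and satisfy $\bar\pi(Z^\pm)=(0,\pm c^\pm e)$ with $c^\pm\ge0$. Some convex combination of $Z^+$ and $Z^-$ is therefore in $\ker\bar\pi$. It is non-zero, and by (2) it has the form $0\oplus V_0$.
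\end{proof}

Let $\kappa(s)$ be the least $k$ with $t_k\ge s+1$. In a strong lift, the lines need a block of this size to themselves.

\begin{theorem}\label{strong}
For $s\ge1$ we have $\rk^+(C_0\times\R^s)=\rk(C_0)+\kappa(s)$.
\end{theorem}

\begin{proof}
There is a linear surjection $\Sy^{\kappa(s)}\to\R^s$ which vanishes on the identity matrix. It maps $\Sy^{\kappa(s)}_+$ onto $\R^s$. Its block diagonal sum with the strong lift of $C_0$ from Theorem \ref{free} gives the upper bound.

Conversely, take a strong lift, which we may assume to be proper, and apply Lemma \ref{normal}. Since $\{0\}\times\R^s\subset0^+C$, property (2) shows that $V\mapsto\bar\pi_2(0\oplus V)$ maps $\Sy^k$ onto $\R^s$. This map vanishes on $V_0$, so $t_k\ge s+1$. Hence $q+k\ge\rk(C_0)+\kappa(s)$.
\end{proof}

An ordinary lift can also produce lines from the block $Y$, as in Example \ref{strip}. How many it can produce depends on the ranges of the factors $A(x)$.

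\begin{theorem}\label{weak}
Let $s\ge1$. The set $C_0\times\R^s$ has an $\Sy^m_+$-lift if and only if there are $q,k\ge1$ with $q+k\le m$, an $\Sy^q_+$-factorization $(A,B)$ of $C_0$, and a linear space $\cN\subset\R^{k\times q}$ with $\dim\cN\ge s+1-t_k$, such that
\begin{equation}\label{nonvanish}
NA(x)\ne0\qquad\text{for all }x\in C_0\text{ and }0\ne N\in\cN .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that a lift exists. We may assume that it is proper and apply Lemma \ref{normal}. For $x\in C_0$ let $Q_x=\{Z\in\Sy^m_+\cap L\mid\pi_1(Z)=x\}$, so that $\pi_2(Q_x)=\R^s$. By property (1), the blocks $X$ of the matrices in $Q_x$ form a bounded convex set. Let $A(x)$ be a member of this set of largest rank. Its range contains the range of every other member, and $(A,B)$ is a factorization of $C_0$.

For $\eta\in\R^s$ and $Z\in\Sy^m$ write
\[
\ip\eta{\bar\pi_2(Z)}=\ip{P_\eta}X+\ip{N_\eta}Y+\ip{R_\eta}V,
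\]
where $P_\eta\in\Sy^q$, $N_\eta\in\R^{k\times q}$ and $R_\eta\in\Sy^k$ are linear in $\eta$. By property (3), every $R_\eta$ is orthogonal to $V_0$. Hence $E=\{\eta\mid R_\eta=0\}$ has dimension at least $s-(t_k-1)$.

Let $\eta\in E$ and suppose that $N_\eta A(x)=0$ for some $x$. For $Z\in Q_x$ we then have $N_\eta X=0$. Since $Z\succeq0$, we also have $Y=MX$ for some matrix $M$, so $\ip{N_\eta}Y=0$. Thus $\ip\eta{\pi_2(Z)}$ is bounded on $Q_x$, which forces $\eta=0$. Therefore $\cN=\{N_\eta\mid\eta\in E\}$ has dimension $\dim E$ and satisfies (\ref{nonvanish}).

For the converse, let $L=\{Z\in\Sy^{q+k}\mid X\in L_B\}$, let $\Pi$ be the orthogonal projection of $\R^{k\times q}$ onto $\cN$, and put
\[
\pi(Z)=\Bigl(\pi_B(X),\ \Pi(Y),\ V-\tfrac{\tr V}kI\Bigr).
\]
This maps $\Sy^{q+k}_+\cap L$ into $C_0\times\cN\times\Sy^k_0$, where $\Sy^k_0$ is the space of traceless matrices. We claim that every point $(x,N,V')$ of this product is attained. The linear map $M\mapsto\Pi(MA(x))$ is onto $\cN$, because its adjoint $N\mapsto NA(x)$ is injective. Choose $M$ with $\Pi(MA(x))=N$, and take
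\[
X=A(x),\qquad Y=MA(x),\qquad V=V'+\lambda I .
\]
For large $\lambda$ we have $V\succeq MA(x)M^T$, so $Z\succeq0$. This proves the claim. Since $\cN\times\Sy^k_0$ has dimension at least $s$, it projects onto $\R^s$.
\end{proof}

The lines are cheapest for the sets
\[
H_p=\{x\in\R^p\mid\diag(x)\succeq\one\one^T\}=\Bigl\{x\in\R^p\Bigm| x>0,\ \sum_{i=1}^p\frac1{x_i}\le1\Bigr\},
\]
where $\one$ is the all-ones vector.

\begin{theorem}\label{pyth}
Let $s\ge1$ and $p=\rk(C_0)$. If $C_0\times\R^s$ has an $\Sy^m_+$-lift, then
\begin{equation}\label{ineq}
\binom m2\ge\binom p2+s+1 .
\end{equation}
Conversely, $\rk(H_p)=p$, and $H_p\times\R^s$ has an $\Sy^m_+$-lift whenever (\ref{ineq}) holds.
\end{theorem}

\begin{proof}
Take the data of Theorem \ref{weak}, and choose $f\in D(C_0)$ and $x\in C_0$ with $f(x)=0$. As $B(f)\ne0$, the matrix $A(x)$ has rank at most $q-1$. By (\ref{nonvanish}), restriction to its range is injective on $\cN$, so $\dim\cN\le k(q-1)$. Hence
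\[
s+1\le t_k+k(q-1)=\binom{q+k}2-\binom q2\le\binom m2-\binom p2 .
\]

The definition of $H_p$ is a proper lift of size $p$. By Theorem \ref{free}, the cone $0^+H_p=\R^p_+$ has a lift of size $\rk(H_p)$. The orthant has psd rank $p$ \cite[Remark 4.9]{WZ}, so $\rk(H_p)=p$.

Now assume (\ref{ineq}) and put $k=m-p\ge1$. By Lemma \ref{basic}(2), $H_p$ has a factorization with $A(x)=\diag(x)-\one\one^T$. Let $\cN=\{N\in\R^{k\times p}\mid N\one=0\}$. For $0\ne N\in\cN$ we have $NA(x)=N\diag(x)\ne0$. Moreover $\dim\cN=k(p-1)\ge s+1-t_k$ by (\ref{ineq}). So Theorem \ref{weak} applies.
\end{proof}

We can now determine the worst case.

\begin{theorem}\label{worst}
Let $m\ge3$. The largest value of $\rk^+(C)$ among closed convex sets $C$ with an $\Sy^m_+$-lift is
\[
\mu(m)=1+\bigl\lfloor\sqrt{2m^2-2m-3}\bigr\rfloor .
\]
\end{theorem}

\begin{proof}
If $C$ contains no lines, then $\rk^+(C)\le m\le\mu(m)$. Otherwise let $p=\rk(C_0)$ and $\kappa=\kappa(s)$, so that $\rk^+(C)=p+\kappa$ and $s\ge\binom\kappa2$. Theorem \ref{pyth} gives $\binom m2\ge\binom p2+\binom\kappa2+1$, which is equivalent to
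\begin{equation}\label{circle}
(p+\kappa-1)^2+(p-\kappa)^2\le2m^2-2m-3 .
\end{equation}
Hence $p+\kappa\le\mu(m)$.

To attain the bound, put $p=\lfloor\mu(m)/2\rfloor$ and $\kappa=\lceil\mu(m)/2\rceil\ge2$. Then (\ref{circle}) is clear if $\mu(m)$ is even. If $\mu(m)$ is odd, it holds because $(\mu(m)-1)^2$ is even and the right side is odd. For $s=\binom\kappa2$ we have $\kappa(s)=\kappa$. By Theorems \ref{pyth} and \ref{strong}, the set $H_p\times\R^s$ has an $\Sy^m_+$-lift and $\rk^+(H_p\times\R^s)=\mu(m)$.
\end{proof}

For instance, $\rk(H_5\times\R^{10})=7$ and $\rk^+(H_5\times\R^{10})=10$.

\medskip
\noindent{\bf Example \ref{strip} (continued).} The interval has psd rank $2$, and $\kappa(1)=2$. So the strip has $\rk(C)=3$ and $\rk^+(C)=4$. None of its $\Sy^3_+$-lifts is strong.

\begin{remark}
The converse part of \cite[Theorem 3.18]{WZ}, as stated in the arXiv version, would give the strip a strong $\R^3_+$-lift, using two coordinates for the interval and one for the line. The factorization defined there lifts a basis of the lineality space but not the negatives of the basis vectors, and these are needed too. We have not used that theorem.
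\end{remark}

\section{Semidefinite lifts of products}\label{special}

We now apply Theorem \ref{weak} to particular sets $C_0$. Every $s\ge1$ can be written uniquely as
\begin{equation}\label{kd}
s+1=t_k+d,\qquad k\ge1,\quad1\le d\le k+1,
\end{equation}
and then $\kappa(s)=k+1$.

\subsection{$C_0$ is a polyhedron}

Polyhedral lifts of polyhedra are always strong. In contrast, a polyhedron containing lines usually has no strong semidefinite lift of the smallest size.

\begin{theorem}
Let $C_0$ be a polyhedron which is not a translated cone. If $s\ge1$ and $s+1$ is not a triangular number, then $\rk(C_0\times\R^s)<\rk^+(C_0\times\R^s)$.
\end{theorem}

\begin{proof}
We have $d\le k$ in (\ref{kd}). Take a strong lift of $C_0$ of size $p=\rk(C_0)$, which is proper by minimality. Let $Z_i$ be preimages of the vertices $v_i$. No $Z_i$ is zero, since otherwise every $f\in D(C_0)$ would vanish at $v_i$ and $C_0$ would be a translated cone. Choose $w\in\R^p$ with $w^TZ_iw>0$ for all $i$.

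Write $x\in C_0$ as a convex combination $\sum\lambda_iv_i$ plus a recession direction $u$. Put $A(x)=\sum\lambda_iZ_i+Z_u$, where $Z_u\in\Sy^p_+\cap0^+L$ lifts $u$. Then $w^TA(x)w>0$. So $\cN=\{cw^T\mid c\in\R^k\}$ satisfies (\ref{nonvanish}), and Theorem \ref{weak} gives a lift of size $p+k$. By Theorem \ref{strong}, a strong lift needs size $p+k+1$.
\end{proof}

\subsection{$C_0$ is a spectraplex}

Over the spectraplex $\Delta_r$, the ranges of the factors move in a continuous family, and a generic space $\cN$ need not satisfy (\ref{nonvanish}). To obtain exact results we have to control its factorizations of every size.

\begin{lemma}\label{rigid}
Let $r\ge2$ and let $(A,B)$ be an $\Sy^q_+$-factorization of $\Delta_r$. Put $j=q-r$. For a unit vector $v\in\R^r$ let $R(v)$ be the range of $A(vv^T)$.
\begin{enumerate}
\item We have $j\ge0$ and $\dim R(v)\le j+1$ for all $v$. In particular, $\rk(\Delta_r)=r$.
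\item Suppose that $\dim R(v)=j+1$ for all $v$, and that $r\ge3$ or $j=0$. Then there are a $j$-dimensional space $J\subset\R^q$ and a matrix $T\in\R^{q\times r}$ such that
\[
NA(X)N^T=NTXT^TN^T
\]
for all $X\in\Delta_r$ and all matrices $N$ with $q$ columns which vanish on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $w$, the function $X\mapsto w^TXw$ belongs to $D(\Delta_r)$. Let $B_w$ be its image under $B$. Since $\ip{A(vv^T)}{B_w}=\ip vw^2$, we have $R(v)\subset\ker B_w$ if and only if $v\perp w$. Consequently, for $i\ge0$,
\begin{equation}\label{indep}
v\notin\spn(v_1,\dots,v_i)\ \Longrightarrow\ R(v)\not\subset R(v_1)+\dots+R(v_i).
\end{equation}
If $v_1,\dots,v_i$ are independent, we extend them to a basis and obtain
\begin{equation}\label{chain}
i\le\dim\bigl(R(v_1)+\dots+R(v_i)\bigr)\le q-(r-i)=j+i .
\end{equation}
This proves (1).

For (2), we first find a $j$-dimensional space $J$ contained in every $R(v)$. This is trivial if $j=0$, so let $r\ge3$. By (\ref{indep}) and (\ref{chain}), $\dim(R(v)\cap R(v'))=j$ whenever $v$ and $v'$ are independent. We use the classical argument for subspaces meeting pairwise in codimension one. Put $R_i=R(e_i)$ and $J=R_1\cap R_2$. If $v\notin\spn(e_1,e_2)$, then $R(v)\cap(R_1+R_2)$ has dimension at most $j$ by (\ref{indep}). It contains $R(v)\cap R_1$ and $R(v)\cap R_2$, so these two spaces coincide and are equal to $J$. In particular, $J=R_1\cap R_3=R_2\cap R_3$. The same argument now applies to the pairs $e_1,e_3$ and $e_2,e_3$. No unit vector lies in all three planes, so $J\subset R(v)$ for all $v$.

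It follows that every $B_w$ vanishes on $J$. Let $P$ be the orthogonal projection onto $J^\perp$, and let $\Sy(J^\perp)\cong\Sy^r$ be the space of symmetric matrices vanishing on $J$. Then
\begin{equation}\label{compress}
\ip{PA(X)P}{B_w}=w^TXw\qquad\text{for all }X\in\Delta_r .
\end{equation}
Choose $w_1,\dots,w_{t_r}$ so that the matrices $w_iw_i^T$ form a basis of $\Sy^r$. Since $\Delta_r$ spans $\Sy^r$, (\ref{compress}) shows that the $B_{w_i}$ are linearly independent. So they form a basis of $\Sy(J^\perp)$, and $X\mapsto PA(X)P$ extends to a linear bijection $\Phi:\Sy^r\to\Sy(J^\perp)$.

By linearity, $\ip{\Phi(X)}{B_w}=w^TXw$ for all $X\in\Sy^r$ and all $w$. Hence $\Phi(X)\succeq0$ if and only if $X\succeq0$. By Theorem \ref{aut}, $\Phi(X)=TXT^T$ for some $T$. Finally, $N=NP$ if $N$ vanishes on $J$.
\end{proof}

\begin{theorem}\label{hopf}
Let $r\ge2$ and $s\ge1$, and let $k,d$ be as in (\ref{kd}). Then $\rk^+(\Delta_r\times\R^s)=r+k+1$, and
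\[
\rk(\Delta_r\times\R^s)=
\begin{cases}
r+k&\text{if a nonsingular map of size $[r,d,k]$ exists,}\\
r+k+1&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
The value of $\rk^+$ comes from Theorem \ref{strong}. A nonsingular map of size $[r,d,k]$ gives a $d$-dimensional space of $k\times r$ matrices whose non-zero members are injective. This space satisfies (\ref{nonvanish}) for $A(X)=X$, so there is a lift of size $r+k$.

Conversely, suppose that there is a lift of size $m\le r+k$. Theorem \ref{weak} gives a factorization of size $q=r+j$ and a space $\cN\subset\R^{l\times q}$ with $r+j+l\le m$. Thus $j+l\le k$. Restriction to $R(v)$ is injective on $\cN$. Using $t_{j+l}=t_j+t_l+jl$, we get for every $v$
\begin{equation}\label{count}
l(j+1)\ \ge\ l\dim R(v)\ \ge\ \dim\cN\ \ge\ t_k+d-t_l\ \ge\ (t_k-t_{j+l})+jl+d .
\end{equation}
Since $d\ge1$, this forces $\dim R(v)=j+1$. It also gives $t_k-t_{j+l}<l\le k$. Hence $j+l=k$ and $m=r+k$. It remains to find a nonsingular map.

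If $r=2$ and $j\ge1$, then (\ref{count}) gives $d\le l\le k-1$. Multiplication of real polynomials is a nonsingular map of size $[2,d,d+1]$, which suffices.

In all other cases Lemma \ref{rigid}(2) applies. By (\ref{count}), the space $\cN'$ of matrices in $\cN$ vanishing on $J$ has dimension at least $d$. For $0\ne N\in\cN'$ and a unit vector $v$ we have
\[
(NTv)(NTv)^T=NA(vv^T)N^T\ne0 .
\]
So $(v,N)\mapsto NTv$ is a nonsingular map $\R^r\times\cN'\to\R^l\subset\R^k$.
\end{proof}

Every size $[r,d,k]$ with $r\ge2$ and $1\le d\le k$ occurs in Theorem \ref{hopf}. Computing the psd ranks of these cylinders is therefore equivalent to Hopf's problem. For $d=k$, Theorem \ref{adams} gives an explicit answer.

\begin{corollary}
Let $r\ge2$, $k\ge1$ and $s=(k^2+3k-2)/2$. Then $\rk(\Delta_r\times\R^s)<\rk^+(\Delta_r\times\R^s)$ if and only if $r\le\rho(k)$. When $k=r$, this happens exactly for $r=2,4,8$.
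\end{corollary}

\noindent{\bf Example \ref{strip} (continued).} The disc $\Delta_2$ has psd rank $2$, like the interval. There is no nonsingular map of size $[2,1,1]$. So the round cylinder $\Delta_2\times\R$ has psd rank $4$, while the strip has psd rank $3$. Unlike $\rk^+(C)$, the number $\rk(C)$ is not determined by $\rk(C_0)$ and $s$.

\subsection{Replacing the lines by a paraboloid}

The lift in Example \ref{strip} produces its line as the shadow of a parabola. This suggests keeping the parabola. For $s\geq1$ let
\[
P_s=\{(y,\lambda)\in\R^s\times\R\mid\lambda\ge\|y\|^2\}.
\]
The set $C_0\times P_s$ contains no lines, so its two ranks agree. Its lifts obey a metric version of Theorem \ref{weak}.

\begin{theorem}\label{parab}
The set $C_0\times P_s$ has an $\Sy^m_+$-lift if and only if there are $q,k\ge1$ with $q+k\le m$, an $\Sy^q_+$-factorization $(A,B)$ of $C_0$, and a linear map $\xi\mapsto N_\xi$ from $\R^s$ to $\R^{k\times q}$, such that
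\begin{equation}\label{isometry}
\tr\bigl(N_\xi A(x)N_\xi^T\bigr)=\|\xi\|^2\qquad\text{for all }x\in C_0\text{ and }\xi\in\R^s .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $(L,\pi)$ is a lift, which we may take to be proper. For $\eta\in\R^s$, the function $g_\eta(x,y,\lambda)=\lambda-2\ip\eta y+\|\eta\|^2$ belongs to $D(C_0\times P_s)$. By Lemma \ref{basic}(2), after taking a square root, there is $G(\eta)\in\Sy^m_+$ with
\[
g_\eta(\pi(Z))=\ip Z{G(\eta)^2}\qquad\text{for all }Z\in L .
\]
This condition is semialgebraic. By Theorem \ref{choice} we can choose the map $G$ to be differentiable at some point $\eta$, which we now fix.

Let $G'_\xi$ be the derivative of $G$ at $\eta$ in the direction $\xi$. Put $U=\ker G(\eta)$, $q=\dim U$ and $k=m-q$. For $u\in U$, the function $t\mapsto u^TG(\eta+t\xi)u$ has a minimum at $0$, so $u^TG'_\xi u=0$. Since $G'_\xi$ is symmetric, it restricts to a map $N_\xi:U\to U^\perp$. This map is linear in $\xi$.

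For $x\in C_0$ choose $A(x)\in\Sy^m_+\cap L$ with $\pi(A(x))=(x,\eta,\|\eta\|^2)$. Then
\[
\|G(\eta+t\xi)A(x)^{1/2}\|^2=g_{\eta+t\xi}(x,\eta,\|\eta\|^2)=t^2\|\xi\|^2 .
\]
For $t=0$ this shows that the range of $A(x)$ lies in $U$. Dividing by $t^2$ and letting $t\to0$ gives (\ref{isometry}). Each $f\in D(C_0)$ also belongs to $D(C_0\times P_s)$. Compressing its factor from Lemma \ref{basic}(2) to $U$ completes $A$ to an $\Sy^q_+$-factorization of $C_0$.

For the converse we use the notation (\ref{blocks}). Let $L$ be the affine space of all $Z$ with $X\in L_B$ and $\tr(N_\xi XN_\xi^T)=\|\xi\|^2$ for all $\xi$. Put $\pi(Z)=(\pi_B(X),y,\tr V)$, where $y$ is defined by $\ip y\xi=\ip Y{N_\xi}$ for all $\xi$. If $Z\in L$ is positive semidefinite, then
\[
0\le\tr\Bigl(\begin{pmatrix}N_y&-I\end{pmatrix}Z\begin{pmatrix}N_y&-I\end{pmatrix}^T\Bigr)=\tr V-\|y\|^2 .
\]
So $\pi(Z)\in C_0\times P_s$. Given $(x,y,\lambda)\in C_0\times P_s$, take
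\[
X=A(x),\qquad Y=N_yX,\qquad V=N_yXN_y^T+\tfrac1k(\lambda-\|y\|^2)I .
\]
Then $Z\succeq0$, and polarizing (\ref{isometry}) shows that $\pi(Z)=(x,y,\lambda)$.
\end{proof}

When $A(x)$ is replaced by an identity matrix, this construction becomes the known lift of the ball in \cite[Section 1.2]{LS}, written for the paraboloid.

\begin{theorem}\label{hurwitz}
Let $r\ge3$, $s\ge1$ and $\ell=\lceil2\sqrt s\,\rceil$. If there are $a,b\ge1$ with $a+b=\ell$ and a normed map of size $[r,\,s-(a-1)b,\,b]$, then $\rk(\Delta_r\times P_s)=r+\ell-1$. Otherwise $\rk(\Delta_r\times P_s)=r+\ell$.
\end{theorem}

\begin{proof}
The number $\ell$ is the least value of $a+b$ among positive integers with $ab\ge s$. In particular, $(a-1)b<s$ whenever $a+b=\ell$.

For a lift of size $r+\ell$, choose $a+b=\ell$ with $ab\ge s$. Apply Theorem \ref{parab} to $A(X)=X\oplus I_a$ and $N_\xi=(0\ \ M_\xi)$, where $\xi\mapsto M_\xi$ is a linear isometry into $\R^{b\times a}$.

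Next suppose that a normed map of size $[r,d,b]$ exists, where $a+b=\ell$ and $d=s-(a-1)b$. It gives matrices $W_\zeta\in\R^{b\times r}$, linear in $\zeta\in\R^d$, with $W_\zeta^TW_\zeta=\|\zeta\|^2I_r$. Identify $\R^s$ with $\R^d\times\R^{b\times(a-1)}$. Then $A(X)=X\oplus I_{a-1}$ and $N_{(\zeta,M)}=(W_\zeta\ \ M)$ satisfy (\ref{isometry}), because $\tr X=1$. This gives a lift of size $r+\ell-1$.

Conversely, suppose that there is a lift of size $m\le r+\ell-1$, and take the data of Theorem \ref{parab}. With $j=q-r$, $a=j+1$ and $b=k$, we have $a+b\le m-r+1\le\ell$. By (\ref{isometry}), the map $\xi\mapsto N_\xi|_{R(v)}$ is injective. So Lemma \ref{rigid}(1) gives
\[
s\le b\dim R(v)\le ab\qquad\text{for every }v .
\]
The minimality of $\ell$ forces $a+b=\ell$, $m=r+\ell-1$ and $\dim R(v)=j+1$ for all $v$. Now apply Lemma \ref{rigid}(2). The vectors $\xi$ for which $N_\xi$ vanishes on $J$ form a space of dimension at least $s-(a-1)b$. For these $\xi$ and for unit vectors $v$,
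\[
\|N_\xi Tv\|^2=\tr\bigl(N_\xi A(vv^T)N_\xi^T\bigr)=\|\xi\|^2 .
\]
Hence $(v,\xi)\mapsto N_\xi Tv$ restricts to a normed map of the required size.
\end{proof}

A projective transformation carries this result to a compact set.

\begin{corollary}
Let $r\ge3$, $s\geq1$ and
\[
\Omega_{r,s}=\{(X,y)\in\Sy^r_+\times\R^s\mid\|y\|^2\le\tr X\,(1-\tr X)\}.
\]
Then $\rk(\Omega_{r,s})=\rk(\Delta_r\times P_s)$. In particular,
\[
\rk(\Omega_{r,k^2})=
\begin{cases}
r+2k-1&\text{if }r\le\rho(k),\\
r+2k&\text{if }r>\rho(k).
\end{cases}
\]
\end{corollary}

\begin{proof}
The closed cone generated by $\Delta_r\times P_s$ is
\[
\Lambda=\{(X,y,\lambda)\mid X\succeq0,\ \lambda\ge0,\ \|y\|^2\le\lambda\tr X\}.
\]
With $h=\tr X+\lambda$, the slice $h=1$ of $\Lambda$ is affinely isomorphic to $\Omega_{r,s}$.

In the two constructions of Theorem \ref{hurwitz}, let the upper left block range over all matrices $X\oplus(\tr X)I$ with $X\in\Sy^r$. This gives lifts of $\Lambda$. Indeed, the case $\tr X>0$ follows by scaling, and $\tr X=0$ gives exactly the points $(0,0,\lambda)$ with $\lambda\ge0$. Taking the slice $h=1$, we get $\rk(\Omega_{r,s})\le\rk(\Delta_r\times P_s)$.

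Conversely, let $(A,B)$ be a factorization of the slice $h=1$. Every $f\in D(\Delta_r\times P_s)$ extends to a non-zero linear function which is nonnegative on $\Lambda$ and vanishes on one of its rays. So $B(f)$ is defined, and
\[
f(u)=\ip{h(u)A(u/h(u))}{B(f)}\qquad\text{for all }u\in\Delta_r\times P_s .
\]
This is a factorization of the same size, which proves the reverse inequality.

Finally let $s=k^2$, so that $\ell=2k$. A normed map of size $[r,\,k^2-(a-1)b,\,b]$ can exist only if $ab\ge k^2$, which together with $a+b=2k$ forces $a=b=k$. The size is then $[r,k,k]$, and Theorem \ref{adams} applies.
\end{proof}

\end{document}
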